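# Necessary and Sufficient Conditions for Convergence of the Values in Diagonal Proximal Iterations

Claude

*Autonomous unpublished manuscript*

We study diagonal proximal iterations for an approximation $\{f_n\}$ of a function $f$, with bounded, nonsummable stepsizes. The increase of the objective between two steps, together with the computational error, is bounded by a given monotone and subadditive modulus. Under mild consistency hypotheses, we characterize the moduli for which the values always converge to $\inf f$. The condition is one of slow increase in finite dimension and one of Dini type in infinite dimension. In infinite dimension we also find the worst-case gap at each iteration up to absolute constants, when the values stay above $\inf f$ and the approximation error at a minimizer has a nonincreasing bound.

## Introduction

Let $H\ne\{0\}$ be a real Hilbert space and let $f:H\to\mathbf R\cup\{+\infty\}$ be a proper function whose infimum $f^*\ge-\infty$ is sought. We are given proper, lower-semicontinuous convex functions $f_1,f_2,\dots$, all with the same domain $D$, and we suppose that $\inf_Df=f^*$. Throughout the paper the stepsizes satisfy
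$$0<\lambda_k\le\Lambda,\qquad \sigma_n:=\lambda_1+\dots+\lambda_n\to\infty,$$
and $\sigma_0=0$. A *diagonal proximal sequence* with starting point $x_0\in H$ and errors $\varepsilon_k\ge0$ consists of points $x_k\in D$ such that
$$f_k(u)\ge f_k(x_k)+\langle y_k,u-x_k\rangle-\varepsilon_k\quad\forall u\in H,\qquad y_k:=\frac{x_{k-1}-x_k}{\lambda_k}.\tag{1}$$
It is *exact* if $\varepsilon_k\equiv0$. We are interested in its *values* $v_k=f_k(x_k)$.

Exact sequences with $f_k\equiv f$ are those of Martinet [11] and Rockafellar [13], and their values were studied by Güler [7]. For varying objectives under monotone or variational convergence, see [1] and [3]. For more recent work on trajectories and hierarchical problems, see [2] and [5]. Our starting point is Peypouquet's result [12, Proposition 1.5], which requires neither minimizers nor coercivity. It obtains $v_n\to f^*$ when $f_{n+1}\le f_n+a_n$ on a set containing the iterates and both $\{a_n\}$ and $\{\varepsilon_n\}$ are summable.

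We determine what can replace this summability. The sums $a_i+\dots+a_{k-1}$ give way to a general modulus $\omega(i,k)$, which allows the objective to oscillate. Under the consistency hypotheses $\mathbf H_0$ and $\mathbf H_1$ below, and with errors that vanish in the mean, we give a condition on $\omega$ that is necessary and sufficient for all the corresponding sequences to satisfy $v_n\to f^*$. In the setting of [12] it shows that $a_n+\varepsilon_n=\mathcal O(\lambda_n/\sigma_n)$ is enough, and that this order is optimal. For general moduli the condition depends on whether $H$ has finite dimension. We know of no earlier characterization of this kind. The additional assertions of [12, Proposition 1.5] on $y_n$ and $x_n$ are not discussed here.

Several tools are borrowed. Lemma 1.1 is a weighted form of the suffix averaging of Shamir and Zhang [15]; see [6] for last-iterate estimates for incremental proximal methods. Lemma 1.2 adapts the obtuse-angle argument that Beretta, Cesari, Colomboni and Paudice [4] devised for the subgradient method. Lemma 1.3 is a version of Schmidt's Tauberian theorem [14], [8]. Lower bounds that use a new direction at each step appear in [9] and [17]. The closest quantitative work is that of Kamijima, Marumo and Takeda [10]. They show that the tracking error of the proximal gradient method is of the order of the square root of the variation per round.

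Section 1 states the characterization and proves sufficiency. Section 2 contains the counterexamples that prove necessity. Section 3 uses the same constructions to find the worst-case rate in infinite dimension.

## 1. Convergence of the values under a drift condition

Write $\overline{z_n}=\sigma_n^{-1}\sum_{k\le n}\lambda_kz_k$ and $t_+=\max\{t,0\}$. For $r>0$ let $\mathcal S_r=\{u\in D: f(u)\le f^*+r\}$ if $f^*$ is finite, and $\mathcal S_r=\{u\in D:f(u)\le-r\}$ otherwise. The hypotheses of [12] are the following.

**Hypothesis $\mathbf H_1$:** For some $r>0$, every $u\in\mathcal S_r$ satisfies $\limsup_n\overline{f_n(u)}\le f(u)$.

**Hypothesis $\mathbf H_2$:** There are numbers $a_n\ge0$ with $f_{n+1}\le f_n+a_n$ on a set containing all the iterates.

Both hold for $f_n=f-1$ when $f$ is lower-semicontinuous and convex, so a bound from below is also needed. In [12] it appears as inequality (7). We list it separately.

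**Hypothesis $\mathbf H_0$:** $\liminf_nv_n\ge f^*$.

This holds whenever $\liminf_n(\inf f_n)\ge f^*$. It is also implied by the conclusion $v_n\to f^*$, so nothing is lost by assuming it.

Since $2\lambda_k\langle y_k,x_k-u\rangle\le\|x_{k-1}-u\|^2-\|x_k-u\|^2$, inequality (1) gives
$$2\lambda_k\big(v_k-f_k(u)-\varepsilon_k\big)\le\|x_{k-1}-u\|^2-\|x_k-u\|^2\tag{2}$$
for $u\in D$. Hence, as in [12, Lemma 1.1],
$$\sum_{k=1}^n\lambda_k\big(v_k-f_k(u)-\varepsilon_k\big)\le\tfrac12\|x_0-u\|^2.\tag{3}$$

A *modulus* is a family of real numbers $\omega(i,k)\ge0$, $1\le i\le k$, with $\omega(k,k)=0$ and
$$\omega(j,k)\le\omega(i,k)\le\omega(i,j)+\omega(j,k)\qquad(i\le j\le k).\tag{4}$$

**Hypothesis $\mathbf H_\omega$:** $f_k(x_i)+\varepsilon_k\le f_i(x_i)+\omega(i,k)$ whenever $1\le i<k$.

For instance, $\mathbf H_2$ implies $\mathbf H_\omega$ with $\omega(i,k)=\sum_{h=i}^{k-1}(a_h+\varepsilon_{h+1})$. Under $\mathbf H_\omega$, taking $u=x_i$ in (2) yields
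$$2\lambda_k\big(v_k-v_i-\omega(i,k)\big)\le\|x_{k-1}-x_i\|^2-\|x_k-x_i\|^2\qquad(1\le i<k).\tag{5}$$

When a final index $n$ is fixed, we put
$$s_j=\sigma_n-\sigma_j,\qquad \mu_k=s_{k-1}^2-s_k^2=\lambda_k(s_{k-1}+s_k).$$
Note that $\sum_{k=j+1}^n\mu_k=s_j^2$. For $1\le j<n$ and $0\le m<n$ define
$$M(j,n)=\frac1{s_j^2}\sum_{k=j+1}^n\mu_k\,\omega(j,k),\qquad \Delta(m,n)=\sum_{j=m+1}^{n-1}\frac{\lambda_j}{s_{j-1}}\,M(j,n).\tag{6}$$
Thus $M(j,n)$ is a mean of the drift after step $j$, and $\Delta$ is a discrete Dini integral $\int M\,ds/s$. We shall use
$$\frac{\lambda_j}{s_{j-1}s_j}=\frac1{s_j}-\frac1{s_{j-1}},\qquad \frac{\lambda_j}{s_{j-1}s_j^2}\ge\frac12\Big(\frac1{s_j^2}-\frac1{s_{j-1}^2}\Big).\tag{7}$$

**Lemma 1.1.** *Assume $\mathbf H_\omega$, fix $n$ and set $V_j=s_j^{-2}\sum_{k=j+1}^n\mu_kv_k$. Then*
$$V_j\le v_j+M(j,n)\quad(1\le j<n),\qquad v_n\le V_m+2\Delta(m,n)\quad(0\le m<n).$$

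*Proof.* Let $r_k=s_{k-1}+s_k$, which is positive and decreasing in $k\le n$. Let $q_k=\|x_k-x_j\|^2$, so that $q_j=0$. Multiplying (5), with $i=j$, by $r_k$ and summing, we obtain
$$2s_j^2\big(V_j-v_j-M(j,n)\big)\le\sum_{k=j+1}^nr_k(q_{k-1}-q_k)=-r_nq_n-\sum_{k=j+1}^{n-1}(r_k-r_{k+1})q_k\le0.$$
This is the first inequality. Next, $s_{j-1}^2V_{j-1}=s_j^2V_j+\mu_jv_j$, so
$$V_j-V_{j-1}=\frac{\mu_j}{s_{j-1}^2}(V_j-v_j)\le\frac{2\lambda_j}{s_{j-1}}M(j,n).$$
Sum over $m<j<n$ and observe that $V_{n-1}=v_n$. □

In finite dimension the Dini sum can be replaced by a maximum.

**Lemma 1.2.** *Assume $\mathbf H_\omega$ and $\dim H=d<\infty$. Let $1\le m<n$ and $\Omega=\max\{\omega(i,k):m\le i<k\le n\}$. Then $v_n\le v_m+(2d+1)\Omega$.*

*Proof.* Suppose not. For $l=0,\dots,d$ put $c_l=v_m+2l\Omega$, and let $j_l$ be the last index $j\in[m,n]$ with $v_j\le c_l$. Then $j_0\le\dots\le j_d<n$. Set $p_l=x_{j_l}-x_n$.

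Take $h<l$ and write $i=j_h$, $j=j_l$. Add the inequalities (5) for the points $x_i$ and $x_j$, and sum over $j<k\le n$. This gives
$$2\sum_{k=j+1}^n\lambda_k(2v_k-v_i-v_j-2\Omega)\le\|p_l-p_h\|^2-\|p_h\|^2-\|p_l\|^2=-2\langle p_h,p_l\rangle.$$
For $j<k\le n$ we have $v_k>c_l$, hence $2v_k-v_i-v_j-2\Omega>c_l-c_h-2\Omega\ge0$. Therefore $\langle p_h,p_l\rangle<0$. Moreover, (1) and $\mathbf H_\omega$ give
$$\langle y_n,p_l\rangle\le v_{j_l}+\Omega-v_n\le c_d+\Omega-v_n<0.$$
The $d+2$ vectors $y_n,p_0,\dots,p_d$ thus have pairwise negative inner products. It is classical that a space of dimension $d$ contains at most $d+1$ such vectors. □

We say that a quantity $q(m,n)\ge0$ *vanishes on short windows* if for each $\eta>0$ there are $\delta\in(0,1)$ and $N\ge1$ such that
$$q(m,n)\le\eta\quad\text{whenever }N\le m<n\text{ and }\sigma_m\ge(1-\delta)\sigma_n.$$
Equivalently, $q(m,n)\to0$ as $m\to\infty$ and $\sigma_m/\sigma_n\to1$. Let $m_\delta(n)$ be the first index $m$ with $\sigma_m\ge(1-\delta)\sigma_n$. Since the stepsizes are bounded, $\sigma_{m_\delta(n)}/\sigma_n\to1-\delta$.

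**Lemma 1.3.** *Let $L\in[-\infty,\infty)$ and let $\{z_n\}$ be a real sequence with $\limsup\overline{z_n}\le L\le\liminf z_n$. If $(z_n-z_m)_+$ vanishes on short windows, then $z_n\to L$.*

*Proof.* Fix $\eta>0$ and the corresponding $\delta$ and $N$. Enlarge $N$ so that $\Lambda\le\delta\sigma_N/2$.

If $L$ is finite, then $\overline{z_n}\to L$. For large $n$ and $m=m_\delta(n)$, we average $z_n\le z_k+\eta$ over $m<k\le n$ and find
$$z_n\le\frac{\sigma_n\overline{z_n}-\sigma_m\overline{z_m}}{\sigma_n-\sigma_m}+\eta.$$
The quotient tends to $L$, and $\eta$ is arbitrary.

Now let $L=-\infty$ and $N\le k\le n$. Go from $n$ down to $k$ by jumps $j\mapsto\max\{k,m_\delta(j)\}$. Each jump except possibly the last multiplies $\sigma_j$ by at most $1-\delta/2$. Therefore
$$z_n\le z_k+\eta\Big(1+\frac2\delta\log\frac{\sigma_n}{\sigma_k}\Big).$$
Multiply by $\lambda_k$ and sum over $N\le k\le n$. Since $\sum_{k\le n}\lambda_k\log(\sigma_n/\sigma_k)\le\int_0^{\sigma_n}\log(\sigma_n/t)\,dt=\sigma_n$, we get
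$$(\sigma_n-\sigma_{N-1})z_n\le\sigma_n\overline{z_n}+\mathcal O(\sigma_n).$$
Hence $z_n\to-\infty$. □

Call a diagonal proximal sequence, together with its data $f$ and $\{f_n\}$, *$\omega$-admissible* if $\mathbf H_0$, $\mathbf H_1$ and $\mathbf H_\omega$ hold and $\overline{\varepsilon_n}\to0$. Consider two conditions, which involve only $\omega$ and the stepsizes:

(A) $\omega(m,n)$ vanishes on short windows;

(B) $\Delta(m,n)$ vanishes on short windows.

The following is our main result.

**Proposition 1.4.** *Fix $H$, the stepsizes and a modulus $\omega$.*

*i) If $\dim H<\infty$, every $\omega$-admissible sequence satisfies $f_n(x_n)\to f^*$ if and only if* (A) *holds.*

*ii) If $\dim H=\infty$, every $\omega$-admissible sequence satisfies $f_n(x_n)\to f^*$ if and only if* (B) *holds.*

*Condition* (B) *is sufficient in any dimension. When the relevant condition fails, there is an exact counterexample in which $f$ is convex and attains its minimum, $f\le f_k\le f_i+\omega(i,k)$ on all of $H$ for $i<k$, and $f_n\to f$ uniformly on bounded subsets of $D$.*

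*Proof of sufficiency.* By (3) and $\mathbf H_1$, we have $\limsup\overline{v_n}\le\inf_{\mathcal S_r}f=f^*$. In view of $\mathbf H_0$ and Lemma 1.3, it remains to show that $(v_n-v_m)_+$ vanishes on short windows. In finite dimension this follows from (A) and Lemma 1.2, because a window contained in a short window is short.

Assume (B). Given $\eta>0$, take the corresponding $\delta$ and $N$. Let $n$ be so large that $m'=m_\delta(n)$ satisfies $m'\ge N$ and $s_{m'}\ge\delta\sigma_n/2$. Let $m<n$ satisfy $\sigma_m\ge(1-\delta/4)\sigma_n$, so that $s_{m'}\ge2s_m$.

The first inequality in (4) gives $M(j,n)\ge(s_m/s_j)^2M(m,n)$ for $1\le j\le m$. By (7),
$$\Delta(m',n)\ge s_m^2M(m,n)\sum_{j=m'+1}^m\frac{\lambda_j}{s_{j-1}s_j^2}\ge\frac12\Big(1-\frac{s_m^2}{s_{m'}^2}\Big)M(m,n)\ge\frac38M(m,n).$$
Lemma 1.1 now yields
$$v_n-v_m\le M(m,n)+2\Delta(m,n)\le5\Delta(m',n)\le5\eta.\qquad\square$$

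Necessity is proved in Propositions 2.1 and 2.4. Before that, we work out the conditions in two cases.

**Corollary 1.5.** *Assume $\mathbf H_0$, $\mathbf H_1$ and $\mathbf H_2$. If $\sum_{h=m}^{n-1}(a_h+\varepsilon_{h+1})$ vanishes on short windows, then $f_n(x_n)\to f^*$. This is the case if $a_n+\varepsilon_n$ is the sum of a summable sequence and a term $\mathcal O(\lambda_n/\sigma_n)$.*

*Conversely, suppose that $\sum_{h=m}^{n-1}a_h$ does not vanish on short windows, as happens when $a_n\sigma_n/\lambda_n\to\infty$. Then, in any dimension, some exact sequence satisfies the three hypotheses with these $a_n$ and has $f_n(x_n)\not\to f^*$.*

*Proof.* Let $\omega(i,k)=\sum_{h=i}^{k-1}\tilde a_h$, where $\tilde a_h=a_h+\varepsilon_{h+1}$. Then $M(j,n)=s_j^{-2}\sum_{h=j}^{n-1}\tilde a_hs_h^2$, so
$$\Delta(m,n)=\sum_{h=m+1}^{n-1}\tilde a_hs_h^2\sum_{j=m+1}^h\frac{\lambda_j}{s_{j-1}s_j^2}.$$
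Using (7), and $s_j\ge s_h$ for the upper bound, we obtain
$$\frac12\sum_{h=m+1}^{n-1}\tilde a_h\Big(1-\frac{s_h^2}{s_m^2}\Big)\le\Delta(m,n)\le\sum_{h=m+1}^{n-1}\tilde a_h.\tag{8}$$
Thus (A) implies (B). It also gives $\varepsilon_n\le\omega(n-1,n)\to0$, so Proposition 1.4 applies. The converse is Proposition 2.1 for $\omega(i,k)=\sum_{h=i}^{k-1}a_h$. The two special cases follow from
$$\frac{\sigma_n-\sigma_m}{\sigma_n}\le\sum_{h=m+1}^n\frac{\lambda_h}{\sigma_h}\le\frac{\sigma_n-\sigma_m}{\sigma_m}$$
and $\lambda_n/\sigma_n\to0$. □

**Example 1.6.** Let $\varpi:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\varpi(0)=0$. Then $\omega(i,k)=\varpi(\log(\sigma_k/\sigma_i))$ is a modulus satisfying (A). We claim that
$$\text{(B) holds}\iff\int_0^1\frac{\varpi(t)}t\,dt<\infty.$$

Let $\sigma_m\ge\sigma_n/2$ and $m<j<k\le n$. Then $(s_j-s_k)/\sigma_n\le\log(\sigma_k/\sigma_j)\le2s_j/\sigma_n$. The indices $k$ with $s_k\le s_j/2$ carry at least a quarter of the weight in $M(j,n)$. By concavity,
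$$\tfrac18\varpi(s_j/\sigma_n)\le M(j,n)\le2\varpi(s_j/\sigma_n).$$
We compare the $j$-th term of $\Delta$ with an integral over $[s_j,s_{j-1}]$. For the lower bound we use that $\varpi(t)/t$ is nonincreasing and that $s_{j-1}\le2s_j$ when $s_j\ge\Lambda$. For $s_m\ge2\Lambda$ the result is
$$\frac1{16}\int_{2\Lambda/\sigma_n}^{s_m/\sigma_n}\frac{\varpi(t)}t\,dt\le\Delta(m,n)\le2\int_0^{s_m/\sigma_n}\frac{\varpi(t)}t\,dt,$$
and the upper bound holds for every $s_m$. This proves the claim.

With $\lambda_n\equiv1$, the choice $\varpi(t)=\sqrt t$ allows one-step increases of order $n^{-1/2}$, and the values still converge in every Hilbert space. If $\varpi(t)=1/\log(1/t)$ near $0$, convergence is guaranteed in every $\mathbf R^d$ but not in $\ell^2$. □

## 2. Sharpness of the conditions

In all the examples of this section $f_n\ge f$ and $f_n\to f$ pointwise, so $\mathbf H_0$ and $\mathbf H_1$ hold. The first example moves the iterates far from the origin and then raises the objective there.

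**Proposition 2.1.** *Suppose* (A) *fails, and let $f\equiv0$. There are finite continuous convex functions $f_k\ge0$ on $H$, converging to $f$ uniformly on bounded sets, such that $f_k\le f_i+\omega(i,k)$ for $i<k$ and the exact sequence from $x_0=0$ has $\limsup f_n(x_n)>0$.*

*Proof.* It suffices to treat $H=\mathbf R$, since we can then compose with $\langle\cdot,e\rangle$ for a unit vector $e$.

There are $\eta\in(0,1/2]$ and pairs $m_l<n_l$ with $m_l\to\infty$, $\sigma_{m_l}/\sigma_{n_l}\to1$ and $\omega(m_l,n_l)\ge\eta$. Put $n_0=0$ and $R_0=0$. Passing inductively to a subsequence, we arrange that $n_{l-1}<m_l$ and that the numbers $R_l=\big(2^{-l}(\sigma_{m_l}-\sigma_{n_{l-1}})\big)^{1/2}$ satisfy
$$R_l\ge\max\{l,R_{l-1}\},\qquad \sigma_{n_l}-\sigma_{m_l}\le\eta R_l^2/2.$$
For $n_{l-1}<k\le n_l$, let $\phi_k=0$ if $k\le m_l$ and $\phi_k=\min\{\eta,\omega(m_l,k)\}$ otherwise. Define
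$$f_k(x)=\sum_{h\ge l}2^{-h}\Big(1-\frac x{R_h}\Big)_++\Big(\frac x{R_l}-1+\phi_k\Big)_+.$$
The series is at most $2^{1-l}(1+|x|)$, and the last term vanishes for $x\le R_l/2$. Hence $f_k\to0$ uniformly on bounded sets.

Let $i<k$, with $n_{l-1}<k\le n_l$. The series does not increase from $f_i$ to $f_k$. If $i>m_l$, then $f_k-f_i\le(\phi_k-\phi_i)_+\le\omega(i,k)$ by (4). If $i\le m_l$, the last term of $f_i$ is at least $(x/R_l-1)_+$, so $f_k-f_i\le\phi_k\le\omega(i,k)$, again by (4).

Suppose $x_{n_{l-1}}\ge0$. For $n_{l-1}<k\le m_l$, the subgradients of $f_k$ on $(-\infty,R_l)$ are at most $-2^{-l}/R_l$. Therefore
$$x_k\ge\min\{R_l,\ x_{k-1}+2^{-l}\lambda_k/R_l\},$$
and so $x_{m_l}\ge R_l$. For $m_l<k\le n_l$ all subgradients are at most $1/R_l$, whence $x_{n_l}\ge(1-\eta/2)R_l\ge0$. By induction this holds for every $l$. As $\phi_{n_l}=\eta$, we conclude that $f_{n_l}(x_{n_l})\ge\eta/2$. □

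For (B) we use one coordinate for each term of the sum $\Delta$. The motion of a single coordinate is controlled by the next observation.

**Lemma 2.2.** *Let $0\le j<n$, $\rho>0$, $\beta\ge0$ and $\phi_k\ge0$, with $\sum_{k=j+1}^n\lambda_k\phi_k=\rho^2$. If $\xi_j\ge0$ and*
$$\xi_k\ge\min\{\rho,\ \xi_{k-1}+\lambda_k(\phi_k/\rho-\beta)\}\qquad(j<k\le n),\tag{9}$$
*then $\xi_n\ge\rho-\beta s_j$.*

*Proof.* The number $\rho^{-1}\sum_{i=j+1}^k\lambda_i\phi_i-\beta(\sigma_k-\sigma_j)$ never exceeds $\rho$. By induction on $k$, it is a lower bound for $\xi_k$. □

**Lemma 2.3.** *Let $1\le p<n$ and $0<g\le\Delta(p-1,n)$. There are a Euclidean space $E$ and polyhedral convex functions $G\ge0$ and $G_k$ $(k\ge1)$ on $E$, with a common domain, such that:*

*i) $G_k=G$ unless $p<k\le n$, in which case $G\le G_k\le G+\omega(p,k)$. Moreover, $G_k\le G_i+\omega(i,k)$ for all $i<k$.*

*ii) $G(0)=0$, and for each $r>0$ with $r^2\ge\frac32gs_p$ there is a point $u$ with $\|u\|=r$ at which all the $G_k$ vanish.*

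*iii) The exact sequence for $\{G_k\}$ with $x_p=0$ satisfies $G(x_n)\ge g/16$.*

*Proof.* Put $\kappa=g/\Delta(p-1,n)\le1$. For $p\le j<k\le n$ let
$$c_{jk}=\kappa\,\frac{\lambda_j(s_{k-1}+s_k)}{2s_{j-1}s_j},\qquad\phi_k^j=c_{jk}\,\omega(j,k),$$
and let $\phi_k^j=0$ for the other values of $k$. The coefficient $c_{jk}$ decreases with $k$, and (7) gives
$$\sum_{j=p}^{k-1}c_{jk}\le\frac{s_{k-1}+s_k}{2s_{k-1}}\le1.$$
Define $\rho_j\ge0$ by $\rho_j^2=\sum_k\lambda_k\phi_k^j$. By (6),
$$\frac{\rho_j^2}{s_j}=\frac\kappa2\,\frac{\lambda_j}{s_{j-1}}M(j,n),\qquad\text{so that}\qquad\sum_{j=p}^{n-1}\frac{\rho_j^2}{s_j}=\frac g2.$$
Let $J=\{j:\rho_j>0\}$, $\beta_j=\rho_j/(2s_j)$ and $\gamma=(g/(16s_p))^{1/2}$. Note that $\sum_J\beta_j\rho_j=g/4$.

On $E=\mathbf R\times\mathbf R^J$, with coordinates $x^0$ and $x^j$ $(j\in J)$, set
$$G(x)=\Big(\gamma x^0+\sum_{j\in J}\beta_jx^j\Big)_+,\qquad G_k(x)=G(x)+\sum_{j\in J}\phi_k^j\Big(1-\frac{x^j}{\rho_j}\Big)_+$$
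if $x^j\ge0$ for all $j\in J$. Both functions are $+\infty$ elsewhere.

*i)* On the domain, the factors $(1-x^j/\rho_j)_+$ lie in $[0,1]$. Also $\sum_j\phi_k^j\le\omega(p,k)$ for $p<k\le n$. This proves the first statement.

For the second we may assume $p<k\le n$, and it suffices to show that $\phi_k^j-\phi_i^j\le c_{jk}\,\omega(i,k)$ for $p\le j<k$. If $j\ge i$, this follows from $\omega(j,k)\le\omega(i,k)$. If $j<i$, then $c_{jk}\le c_{ji}$, and (4) gives
$$\phi_k^j-\phi_i^j\le c_{jk}\big(\omega(j,k)-\omega(j,i)\big)\le c_{jk}\,\omega(i,k).$$

*ii)* All the $G_k$ vanish at $u$ if $u^j=\rho_j$ for $j\in J$ and $u^0\le-g/(4\gamma)$. When $u^0=-g/(4\gamma)$ we have $\|u\|^2=gs_p+\sum_J\rho_j^2\le\frac32gs_p$. Decreasing $u^0$ gives every larger norm.

*iii)* Let $p<k\le n$. By the sum rule for polyhedral functions, there is $t_k\in[0,1]$ such that $y_k^0=t_k\gamma$ and
$$y_k^j\le t_k\beta_j-\phi_k^j/\rho_j\quad\text{whenever }x_k^j<\rho_j.$$
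Here we used that the normal cone to the domain has nonpositive components. Hence $x_n^0\ge-\gamma s_p$, and $\xi_k=x_k^j$ satisfies (9) with $\rho=\rho_j$ and $\beta=\beta_j$. Lemma 2.2 gives $x_n^j\ge\rho_j/2$. Therefore $G(x_n)\ge g/8-\gamma^2s_p=g/16$. □

**Proposition 2.4.** *Suppose that $\dim H=\infty$, that* (A) *holds and that* (B) *fails. There are lower-semicontinuous convex functions $f$ and $f_k$ with a common domain $D$ such that $f^*=f(0)=0$, $f\le f_k\le f_i+\omega(i,k)$ for $i<k$, and $f_k\to f$ uniformly on $D$, while the exact sequence from $x_0=0$ satisfies*
$$\limsup f_n(x_n)\ge\limsup f(x_n)>0.$$

*Proof.* Since (B) fails, there are $g>0$ and indices $p_l<n_l<p_{l+1}$ with $\sigma_{p_l}/\sigma_{n_l}\to1$ and $\Delta(p_l-1,n_l)\ge g$. Lemma 2.3 provides spaces $E_l$ and functions $G^l$, $G_k^l$. Realize the $E_l$ as mutually orthogonal subspaces of $H$, with projections $\Pi_l$, and put
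$$f=\sum_lG^l\circ\Pi_l,\qquad f_k=\sum_lG_k^l\circ\Pi_l.$$
The terms are nonnegative, so these sums are convex and lower-semicontinuous.

We have $f_k=f$ unless $p_l<k\le n_l$ for some $l$. In that case only the $l$-th terms differ, and $f\le f_k\le f+\omega(p_l,k)$. Hence the domains coincide, and (A) gives uniform convergence. For each $k$, all indices $l$ but at most one satisfy $G_k^l=G^l\le G_i^l$. Thus $f_k\le f_i+\omega(i,k)$ by Lemma 2.3 *i)*.

The proximal step acts separately on each $E_l$. Since $0$ minimizes $G^l$, we have $\Pi_lx_{p_l}=0$. Lemma 2.3 *iii)* gives $f(x_{n_l})\ge g/16$ for every $l$. □

If (A) fails, Proposition 2.1 applies in any dimension. If (A) holds and (B) fails, Proposition 2.4 applies in infinite dimension. This completes the proof of Proposition 1.4.

**Remark 2.5.** Condition (B) implies (A), since otherwise Proposition 2.1 would contradict the sufficiency of (B). Example 1.6 shows that the converse is false. □

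## 3. On the worst-case rate of convergence

Fix the stepsizes, a modulus $\omega$, a number $R>0$ and a sequence $b_k\ge0$. Consider the diagonal proximal sequences that satisfy $\mathbf H_\omega$ and for which $f$ has a minimizer $u\in D$ with
$$\|x_0-u\|\le R,\qquad f_k(u)+\varepsilon_k\le f^*+b_k,\qquad f_k(x_k)\ge f^*\qquad(k\ge1).$$
Let $W_n$ be the supremum of $f_n(x_n)-f^*$ over all such sequences and their data. Put
$$Q_n=R^2+\sum_{k=1}^n\lambda_kb_k,\qquad U_n=\min_{0\le m<n}\Big\{\frac{Q_n}{\sigma_n-\sigma_m}+\Delta(m,n)\Big\}.$$

**Proposition 3.1.** *For every $n\ge1$ we have $W_n\le2U_n$. If $\dim H=\infty$ and $\{b_k\}$ is nonincreasing, then*
$$\frac{U_n}{96}\le W_n\le2U_n.$$
*The lower bound is obtained with exact sequences, on examples that depend on $n$.*

*Proof.* For $m<k\le n$ we have $\mu_k\le2\lambda_ks_m$. Since $v_k\ge f^*$, inequality (3) gives
$$V_m-f^*\le\frac2{s_m}\sum_{k=1}^n\lambda_k(v_k-f^*)\le\frac{2Q_n}{s_m}.$$
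The upper bound follows from Lemma 1.1.

For the lower bound, let $1\le p\le n$. Put $\theta_j=b_j-b_{j+1}$ for $1\le j<p$ and $\theta_p=b_p$. Define $z\in E'=\mathbf R^{p+1}$ by $z^0=R$ and $z^j=\sqrt{\theta_j\sigma_j}$, so that $\|z\|^2=Q_p$. Omitting the terms with $\theta_j=0$, set
$$P_k(x)=\sum_{j=k}^p\theta_j\Big(1-\frac{x^j}{z^j}\Big)_+.$$
These functions are nonnegative, do not increase with $k$, vanish for $k>p$, and satisfy $P_k(0)\le b_k$. We regard $E'$ as a subspace of $H$, and functions on a subspace are extended to $H$ by orthogonal projection. In both examples below, $u=0$, $f^*=0$, $f_k\ge f$ and $x_0=(R,0,\dots,0)\in E'$.

*First example.* Take $p=n$. Let $f(x)=\langle z,x\rangle/(2\sigma_n)$ on the nonnegative orthant of $E'$, with $f=+\infty$ on the rest of $E'$, and let $f_k=f+P_k$. Clearly $x_n^0\ge R/2$.

If $\theta_j>0$, the $j$-th coordinate satisfies (9) from the index $0$ on, with $\rho=z^j$, $\beta=z^j/(2\sigma_n)$, and $\phi_k=\theta_j$ for $k\le j$, $\phi_k=0$ afterwards. Hence $x_n^j\ge z^j/2$ for all $j$, and
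$$W_n\ge f(x_n)\ge\frac{Q_n}{4\sigma_n}.\tag{10}$$
(For $b_k\equiv0$ this is the known worst case of the proximal point algorithm [16].)

*Second example.* Take $p<n$ with $\Delta(p-1,n)>0$. Apply Lemma 2.3 with
$$g=\min\Big\{\Delta(p-1,n),\frac{2Q_p}{3s_p}\Big\},\qquad r=\|z\|.$$
Choose a subspace $E\subset H$ of the required dimension that contains $z$ and is such that $E\cap z^\perp$ is orthogonal to $E'$. Transport the functions of the lemma to $E$ by an affine isometry that sends the origin to $z$ and the point given by part *ii)* to $0$. Let $f=G$ and $f_k=G_k+P_k$. Then $f_k\le f_i+\omega(i,k)$ for $i<k$, and $f_k(0)\le b_k$.

For $0\le k\le p$, the points of $E'$ given by
$$x_k^0=R,\qquad x_k^j=z^j\min\{1,\sigma_k/\sigma_j\}$$
form the exact sequence for $\{P_k\}$, and $x_p=z$. Their projections onto $E$ lie on the segment $[0,z]$, where $G$ attains its minimum $0$. Since $G_k=G$ for $k\le p$, they also form the exact sequence for $\{f_k\}$.

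After step $p$ we have $f_k=G_k$, so Lemma 2.3 *iii)* gives
$$W_n\ge\frac g{16}\ge\frac1{24}\min\Big\{\Delta(p-1,n),\frac{Q_p}{s_p}\Big\}.\tag{11}$$

*Conclusion.* Let $p\ge0$ be the first index with $\Delta(p,n)\le Q_n/s_p$. It exists and is less than $n$, because $\Delta(n-1,n)=0$. Then $U_n\le2Q_n/s_p$.

If $s_p\ge\sigma_n/2$, inequality (10) gives $U_n\le16W_n$.

Otherwise $p\ge1$ and $s_p<\sigma_p$. The minimality of $p$ gives $U_n\le2\Delta(p-1,n)$. Since $\{b_k\}$ is nonincreasing, $Q_n-Q_p\le s_pb_p\le\sigma_pb_p\le Q_p$. By (11),
$$U_n\le4\min\Big\{\Delta(p-1,n),\frac{Q_p}{s_p}\Big\}\le96W_n.\qquad\square$$

**Example 3.2.** Let $\dim H=\infty$, $\lambda_n\equiv1$ and $\omega(i,k)=\sum_{h=i}^{k-1}h^{-\alpha}$ with $\alpha>0$. This modulus corresponds to $a_n=n^{-\alpha}$ in $\mathbf H_2$. Let $\{b_k\}$ be nonincreasing.

By (8), $\Delta(n-w,n)\ge c\,wn^{-\alpha}$ for $2\le w\le n$, and $\Delta(n-w,n)\le C\,wn^{-\alpha}$ for $w\le n/2$, where $c,C>0$ depend only on $\alpha$. Minimizing over $w$, we find that $W_n$ has the exact order
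$$\frac{Q_n}n+\sqrt{\frac{Q_n}{n^\alpha}}\qquad(n\to\infty).$$

If $b_k\equiv0$, this is $\max\{n^{-1},n^{-\alpha/2}\}$. So $W_n=\mathcal O(1/n)$ precisely when $\alpha\ge2$, whereas [12, Proposition 2.1] requires $\alpha>2$. For $1<\alpha<2$, inequality (6) of [12] yields $n^{1-\alpha}$, while the true order is $n^{-\alpha/2}$.

If $b_k=k^{-\nu}$ with $0<\nu<1$, the order is $\max\{n^{-\nu},n^{(1-\alpha-\nu)/2}\}$. In this case $W_n\to0$ if and only if $\alpha+\nu>1$. □

## References

[1] P. Alart, B. Lemaire: Penalization in non-classical convex programming via variational convergence, Math. Program. 51 (1991) 307–331.

[2] H. Attouch, A. Cabot, M.-O. Czarnecki: Asymptotic behavior of nonautonomous monotone and subgradient evolution equations, arXiv:1601.00767 (2016).

[3] M. A. Bahraoui, B. Lemaire: Convergence of diagonally stationary sequences in convex optimization, Set-Valued Anal. 2 (1994) 49–61.

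[4] G. Beretta, T. Cesari, R. Colomboni, A. Paudice: A minimax analysis of the last iterate of the subgradient method in finite dimension, arXiv:2607.15980 (2026).

[5] R. I. Boţ, E. Chenchene, E. R. Csetnek, D. A. Hulett: Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics, arXiv:2505.14389 (2025).

[6] X. Cai, J. Diakonikolas: Last iterate convergence of incremental methods and applications in continual learning, arXiv:2403.06873 (2024).

[7] O. Güler: On the convergence of the proximal point algorithm for convex minimization, SIAM J. Control Optimization 29 (1991) 403–419.

[8] G. H. Hardy: Divergent Series, Clarendon Press, Oxford (1949).

[9] N. J. A. Harvey, C. Liaw, Y. Plan, S. Randhawa: Tight analyses for non-smooth stochastic gradient descent, Proc. Conference on Learning Theory (2019).

[10] T. Kamijima, N. Marumo, A. Takeda: Accelerated proximal gradient method for non-strongly convex time-varying optimization, arXiv:2610.11425 (2026).

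[11] B. Martinet: Régularisation d'inéquations variationnelles par approximations successives, Rev. Franç. Inform. Rech. Opér. 4 (1970) 154–158.

[12] J. Peypouquet: Asymptotic convergence to the optimal value of diagonal proximal iterations in convex minimization, J. Convex Analysis 16 (2009) 277–286.

[13] R. T. Rockafellar: Monotone operators and the proximal point algorithm, SIAM J. Control Optimization 14 (1976) 877–898.

[14] R. Schmidt: Über divergente Folgen und lineare Mittelbildungen, Math. Z. 22 (1925) 89–152.

[15] O. Shamir, T. Zhang: Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, Proc. International Conference on Machine Learning (2013).

[16] A. B. Taylor, J. M. Hendrickx, F. Glineur: Exact worst-case performance of first-order methods for composite convex optimization, SIAM J. Optim. 27 (2017) 1283–1313.

[17] M. Zamani, F. Glineur: Exact convergence rate of the last iterate in subgradient methods, SIAM J. Optim. 35 (2025).
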